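# THE EXACT RELAXATION RANGE IN WHICH THE PROJECTION AND CONTRACTION METHOD SETTLES ON A FACE OF A STRICTLY CONVEX QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the projection and contraction method computes a point on some face of the feasible set. We ask whether this face is eventually constant when the method, without inertial or viscosity terms, is applied to a strictly convex quadratic program over a polyhedron. Strict complementarity is not assumed. Let $\beta\in(0,2)$ be the relaxation parameter, and let the constant step size times the norm of the Hessian be at most $\mu<1$. We prove that the face is eventually constant for all such problems and all starting points if and only if $\beta\le1-\mu$ or $\frac1{1-\mu}\le\beta\le\frac{2(1-\mu)}{1+\mu-\mu^2}$. Thus the property fails around $\beta=1$ and, for small $\mu$, returns in an over-relaxed interval. We also show that an inertial viscosity version of the method, with a small step size and a suitable large anchor, visits all $2^m$ faces of the orthant on Fathi's problem in $\mathbb R^m$.

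**Keywords.** Active set; Degeneracy; Projection and contraction method; Relaxation; Variational inequality.

## 1. INTRODUCTION

Let $C\subset\mathbb R^m$ be a nonempty polyhedron, and let $Ax=\Theta x+Y$, where $\Theta$ is symmetric and positive definite. We study the variational inequality of

$$\text{finding } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1.1}$$

Its unique solution minimizes $\frac12\langle\Theta x,x\rangle+\langle Y,x\rangle$ over $C$. For $C=\mathbb R^m_+$, it is the linear complementarity problem $\mathrm{LCP}(\Theta,Y)$.

The projection and contraction method of He [2], Sun [3], and Solodov and Tseng [4] maps a point $w_n$ to $z_n$ by

$$y_n=P_C(w_n-\tau_nAw_n),\quad d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\quad z_n=w_n-\beta\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}d_n, \tag{1.2}$$

where $\beta\in(0,2)$, and $z_n=w_n$ if $d_n=0$. Godwin et al. [1] combined this step with inertia, a demimetric mapping $T$, and a contraction $f$:

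$$\begin{gathered}w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad \|w_n-x_n\|\le\gamma_n,\\ v_n=z_n-t_n(z_n-Tz_n),\qquad x_{n+1}=\alpha_nf(v_n)+(1-\alpha_n)v_n.\end{gathered} \tag{1.3}$$

Their step size is updated by $\tau_{n+1}=\min\{\tau_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$, where $\mu\in(0,1)$. They compared four values of $\beta$ and reported the best performance near $\beta=1$.

One of their test matrices is due to Fathi [5]. Following Murty [6], Fathi designed it to drive pivoting methods through exponentially many bases. For (1.2), the counterpart of a basis is the *face of $y_n$*, that is, the smallest face of $C$ containing $y_n$. On the orthant, this is given by the support of $y_n$. The experiment in [1] therefore suggests a question: **does the face of $y_n$ stop changing, and does the answer depend on $\beta$?**

At a nondegenerate solution, the optimal face is identified in finitely many steps. See Calamai and Moré [7] for gradient projection, and Xiu, Wang, and Zhang [8] for projection and contraction methods. Without nondegeneracy, Burke and Moré [9] showed that the face exposed by $-Ax^*$ is identified. Fadili, Malick, and Peyré [10] placed the late iterates of splitting methods between two extreme strata; see also [11] for degenerate primal-dual problems. For (1.2), such results confine the face of $y_n$ between the face of $x^*$ and the exposed face. They do not say whether it keeps moving between them.

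We decide this for the basic iteration $w_{n+1}=z_n$ with a constant step size satisfying $\tau\|\Theta\|\le\mu$. By Theorems 4.1 and 4.2, the face is eventually constant for all problems (1.1) and all starting points exactly when

$$\text{(U)}\quad \beta\le1-\mu\qquad\text{or}\qquad\text{(O)}\quad\frac1{1-\mu}\le\beta\le\frac{2(1-\mu)}{1+\mu-\mu^2}.$$

Under (U), the iteration is a short-step gradient method for the forward-backward envelope [12], so the absence of oscillation is plausible. The main points are the gap around $\beta=1$ and the interval (O). In that interval the iterates overshoot, with step lengths that depend on the iterate, and the face nevertheless settles. For the full scheme (1.2)–(1.3), Theorem 5.1 shows that all faces can be visited on Fathi's own problem.

Our proof removes one asymptotic mode of the error at a time. Extracting a leading mode through a Rayleigh quotient is a known idea for homogeneous gradient flows; see Bungert and Burger [13]. Over-relaxation requires a different Lyapunov function. We build it from an inequality between consecutive projections, in the spirit of the multipliers of Zames and Falb [14].

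Section 2 lists the known facts that we use. Section 3 states the scheme and reduces it to an iteration on a cone. Section 4 proves the characterization, Section 5 treats Fathi's example, and Section 6 concludes.

## 2. PRELIMINARIES

We write $T_C(y)$ for the tangent cone and $K^\circ$ for the polar of a cone $K$. We put $r^\pm=\max\{\pm r,0\}$, componentwise for vectors. A scalar added to a matrix means that multiple of the identity.

**Lemma 2.1** (Moreau's decomposition). *Let $K$ be a polyhedral cone. Then $y=P_Ku$ if and only if $y\in K$, $u-y\in K^\circ$, and $\langle y,u-y\rangle=0$. In that case, $y$ is the orthogonal projection of $u$ onto the span of the smallest face of $K$ containing $y$.*

**Lemma 2.2** [15, Section 2E]. *Let $C$ be a polyhedron, $y=P_Cu$, and $K=T_C(y)\cap(u-y)^\perp$. Then $P_C(u+h)=y+P_Kh$ for all sufficiently small $h$.*

**Lemma 2.3** (stable manifold theorem [16]). *Let $P$ be a fixed point of a smooth planar map whose Jacobian at $P$ has eigenvalues with $|\lambda_1|>1>|\lambda_2|>0$. For each neighborhood of $P$, there is a curve through $P$, tangent to the eigenvector of $\lambda_2$, whose points have orbits that stay in the neighborhood and converge to $P$.*

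## 3. THE SCHEME AND ITS FEATURES

**Assumptions**

- $(S_1)$ $C=\{x\in\mathbb R^m:\langle a_i,x\rangle\le\ell_i,\ 1\le i\le r\}$ is nonempty.
- $(S_2)$ $Ax=\Theta x+Y$, with $\Theta$ symmetric and positive definite.
- $(S_3)$ $\beta\in(0,2)$, $\mu\in(0,1)$, and $0<\tau\|\Theta\|\le\mu$.

**Algorithm 3.1.** Choose $x_0\in\mathbb R^m$ and put $M=I-\tau\Theta$.

**Step 1:** Compute $y_n=P_C(x_n-\tau Ax_n)$ and $d_n=M(x_n-y_n)$.

**Step 2:** Put $s_n=\beta\langle M^{-1}d_n,d_n\rangle/\|d_n\|^2$, or $s_n=\beta$ if $d_n=0$.

**Step 3:** Set $x_{n+1}=x_n-s_nd_n$ and return to Step 1.

**Remark 3.1.** (a) This is the step (1.2). Under $(S_3)$, the adaptive rule of [1] never changes $\tau$.

(b) Put $k_0=1-\mu$ and $\bar s=\beta/k_0$. Fix $k_1\in(k_0,1)$ such that the eigenvalues of $M$ lie in $[k_0,k_1]$. Then $s_n\in[\beta,\bar s]$.

(c) The standard estimate [2] is
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\tfrac{2-\beta}{\beta}s_n^2\|d_n\|^2.$$
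Hence $\{x_n\}$ is bounded and $x_n-y_n\to0$. It follows that $x_n$ and $y_n$ converge to $x^*$.

For a polyhedral cone $K$, define
$$y(x)=P_K(Mx),\qquad d(x)=M(x-y(x)).$$
Both maps are continuous and positively homogeneous. A *$K$-orbit* is a sequence satisfying $x_{n+1}=x_n-s_nd(x_n)$ with arbitrary numbers $s_n\in[\beta,\bar s]$.

**Remark 3.2.** Take $K=T_C(x^*)\cap(Ax^*)^\perp$. By Lemma 2.2, whenever $x_n$ is close to $x^*$,
$$y_n=x^*+y(x_n-x^*),\qquad d_n=d(x_n-x^*). \tag{3.1}$$
Thus a tail of $\{x_n-x^*\}$ is a $K$-orbit.

## 4. MAIN RESULTS

Fix a polyhedral cone $K$. For $\lambda\in\mathbb R$, put
$$Z_\lambda(x)=d(x)-\lambda x,\qquad Q_\lambda(x)=\langle x,Z_\lambda(x)\rangle=\langle(M-\lambda)x,x\rangle-\|y(x)\|^2.$$
The last equality follows from Lemma 2.1. Along a $K$-orbit, put $\pi_n(\lambda)=\prod_{j<n}(1-s_j\lambda)$.

**Lemma 4.1.** *Let $x'=x-sd(x)$, $\omega=1-s\lambda$, $y=y(x)$, $Z=Z_\lambda(x)$, and $Z'=Z_\lambda(x')$.*

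(a) *There is $c_\lambda$, independent of $x$, such that $|Q_\lambda(x)|\le c_\lambda\|Z\|^2$.*

(b) *For some $g\ge0$,*
$$Q_\lambda(x')=\omega^2Q_\lambda(x)-s\langle(2-s\lambda-sM)Z,Z\rangle-\|M^{-1}(Z'+(sM-1)Z)\|^2-2\omega g.$$

(c) *If $\lambda<k_0$, then*
$$Q_\lambda(x)=\langle(M-\lambda)^{-1}Z,Z\rangle-\langle(M-\lambda)^{-1}(\lambda-M+M^2)y,y\rangle.$$

*Proof.* (a) By Lemma 2.1, $d(x)=Dx$, where $D=M-MPM$ and $P$ is one of finitely many orthogonal projectors. Let $\delta>0$ be a lower bound for the moduli of the nonzero eigenvalues of all the symmetric matrices $D-\lambda$. Diagonalization gives the claim with $c_\lambda=1/\delta$.

(b) Put $y'=y(x')$ and $g=\langle y,y'-Mx'\rangle$. Then $g\ge0$ by Lemma 2.1. Since $x'=\omega x-sZ$ and $\langle y,Mx\rangle=\|y\|^2$, we have
$$\langle y,y'\rangle=g+\omega\|y\|^2-s\langle My,Z\rangle.$$
Therefore
$$\|y'\|^2=\|y'-\omega y\|^2+\omega^2\|y\|^2-2\omega s\langle My,Z\rangle+2\omega g.$$
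Subtract this from
$$\langle(M-\lambda)x',x'\rangle=\omega^2\langle(M-\lambda)x,x\rangle-2\omega s\langle(M-\lambda)x,Z\rangle+s^2\langle(M-\lambda)Z,Z\rangle.$$
The claim follows from $Z=(M-\lambda)x-My$ and its consequence $M(y'-\omega y)=-Z'-(sM-1)Z$.

(c) Substitute $Z=(M-\lambda)x-My$ and use $\langle x,My\rangle=\|y\|^2$. □

**Lemma 4.2.** *Let $\{x_n\}$ be a $K$-orbit, and let $J$ be a compact interval such that $1-s\lambda\ne0$ on $[\beta,\bar s]\times J$. Suppose that, for each $\lambda\in J$, there are a function $V_\lambda$ and constants $c_1,c_2>0$ with*
$$|V_\lambda|\le c_1\|Z_\lambda\|^2,\qquad V_\lambda(x_{n+1})\ge(1-s_n\lambda)^2V_\lambda(x_n)+c_2\|Z_\lambda(x_n)\|^2\quad\forall n. \tag{4.1}$$
*Suppose also that $V_{\lambda_1}(x_n)>0$ for some $\lambda_1\in J$ and some $n$, and that $\{x_n/\pi_n(\lambda_2)\}$ is bounded for some $\lambda_2\in J$. Then there are $\lambda\in J$ and $e\ne0$ such that*
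$$x_n/\pi_n(\lambda)\to e,\qquad Z_\lambda(x_n)/\pi_n(\lambda)\to0.$$

*Proof.* Fix $\lambda\in J$. Put $v_n=V_\lambda(x_n)/\pi_n^2$ and $\zeta_n=\|Z_\lambda(x_n)\|/|\pi_n|$. By (4.1), there is $c\in(0,1)$ with
$$v_{n+1}\ge v_n+c\max\{\zeta_n^2,|v_n|\}.$$

If some $v_n$ is positive, then $v_n$ grows geometrically. Hence so does $\|x_n/\pi_n\|$.

Otherwise, $|v_{n+1}|\le(1-c)|v_n|$ and $c\zeta_n^2\le|v_n|$, so $\zeta_n\to0$ geometrically. Since
$$\frac{x_{n+1}}{\pi_{n+1}}-\frac{x_n}{\pi_n}=-\frac{s_nZ_\lambda(x_n)}{\pi_{n+1}},$$
the sequence $x_n/\pi_n$ then converges geometrically.

Suppose that the limit is zero whenever this second alternative occurs. Then $J$ is the disjoint union of
$$\{\lambda:\liminf\|x_n/\pi_n(\lambda)\|^{1/n}>1\}\quad\text{and}\quad\{\lambda:\limsup\|x_n/\pi_n(\lambda)\|^{1/n}<1\}.$$
Both sets are open in $J$, because $\log|1-s\lambda|$ is uniformly continuous on $[\beta,\bar s]\times J$. The first contains $\lambda_1$ and the second contains $\lambda_2$. This contradicts the connectedness of $J$. □

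We next treat over-relaxation. Put $\nu=k_0(1-k_0)$. Condition (O) and $\beta<2$ imply $k_0>1/2$. Hence, for every eigenvalue $k$ of $M$ and every $s\in[\beta,\bar s]$,
$$sk\ge1,\qquad k(1-k)\le\nu,\qquad \bar s(k_1+\nu)<2. \tag{4.2}$$
We may therefore fix $\lambda_0$ with
$$k_1+\nu-1/\bar s<\lambda_0<1/\bar s. \tag{4.3}$$
Note that $\nu<\lambda_0<k_0$.

**Lemma 4.3.** *Assume* (O), *and let $\{x_n\}$ be a $K$-orbit. For $\lambda\in(k_0,k_1]$, define*
$$V_\lambda=Q_\lambda+\frac{\|Z_\lambda\|^2}{\lambda-\lambda_0}.$$

(a) $Q_\nu(x_{n+1})\le(s_nk_1-1)^2Q_\nu(x_n)$ *for all $n$.*

(b) *$V_\lambda$ satisfies* (4.1).

(c) *If $y(x)\ne0$, then $V_\lambda(x)>0$ for all $\lambda>k_0$ sufficiently close to $k_0$.*

*Proof.* We use the notation of Lemma 4.1.

(a) Take $\lambda=\nu$. By (4.2), $\omega>sk_1-1\ge sk-1\ge0$ for every eigenvalue $k$. Moreover,
$$s(2-s\nu-sk)=\frac{\omega^2-(sk-1)^2}{k-\nu}.$$
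Lemma 4.1(c) and (4.2) give $Q_\nu(x)\le\langle(M-\nu)^{-1}Z,Z\rangle$. Consequently,
$$s\langle(2-s\nu-sM)Z,Z\rangle\ge\big(\omega^2-(sk_1-1)^2\big)Q_\nu(x).$$
Insert this in Lemma 4.1(b) and drop the last two terms, which are nonpositive.

(b) The first inequality in (4.1) follows from Lemma 4.1(a). For the second, put $\sigma=\lambda-\lambda_0$ and $\rho=-\omega\ge\beta\lambda-1>0$. Now $-2\omega g\ge0$.

Work in an orthonormal eigenbasis of $M$. Let $z,z'$ be the coordinates of $Z,Z'$ belonging to an eigenvalue $k$, and put $b=sk-1\ge0$. By Lemma 4.1(b), $V_\lambda(x')-\rho^2V_\lambda(x)$ is at least the sum over all coordinates of
$$s(\rho+b)z^2-\frac{(z'+bz)^2}{k^2}+\frac{z'^2-\rho^2z^2}{\sigma}. \tag{4.4}$$
By (4.2) and (4.3),
$$k^2-\sigma\ge k-\nu-k_1+\lambda_0>k-1/\bar s\ge b/s.$$
The Cauchy–Schwarz inequality therefore gives
$$\frac{(z'+bz)^2}{k^2}\le\frac{z'^2}{\sigma}+\frac{b^2z^2}{k^2-\sigma}\le\frac{z'^2}{\sigma}+sbz^2.$$
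Thus (4.4) is at least
$$\rho\Big(s-\frac\rho\sigma\Big)z^2=\frac{\rho(1-s\lambda_0)}{\sigma}z^2\ge\frac{(\beta\lambda-1)(1-\bar s\lambda_0)}{\sigma}z^2.$$
The last coefficient is positive and independent of $s$.

(c) We have
$$(\lambda-\lambda_0)V_\lambda=\langle Z_\lambda,Z_{\lambda_0}\rangle=\|Z_{\lambda_0}\|^2-(\lambda-\lambda_0)Q_{\lambda_0}.$$
Since $\lambda_0>\nu$ and $y(x)\ne0$, Lemma 4.1(c) gives $(k_0-\lambda_0)Q_{\lambda_0}(x)<\|Z_{\lambda_0}(x)\|^2$. This strict inequality persists when $k_0$ is replaced by a nearby $\lambda$. □

**Lemma 4.4.** *Assume* (U) *or* (O). *Let $\{x_n\}$ be a $K$-orbit with $y(x_n)\ne0$ for some $n$. Then there are $\lambda$ and $e\ne0$ such that $x_n/\pi_n(\lambda)\to e$ and $d(e)=\lambda e$. Moreover, either $\pi_n(\lambda)>0$ for all $n$, or $d(-e)=-\lambda e$.*

*Proof.* Under (U), we have $\bar s\le1$, and we choose $\bar\lambda\in(k_1,1)$. Under (O), we choose $\bar\lambda>\nu$ with $\bar s(k_1+\bar\lambda)<2$. In both cases,
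$$\bar s\bar\lambda<1,\qquad\bar s(k_1+\bar\lambda)<2.$$
By Lemma 4.1(a) and (b), the functions $-Q_\lambda$ satisfy (4.1) on $J=[0,\bar\lambda]$. In particular, $Q_0(x_n)$ is nonincreasing. Since $Q_0(x)\ge\langle(M-M^2)x,x\rangle$, the sequence $x_n=x_n/\pi_n(0)$ is bounded.

**Case 1.** $Q_{\bar\lambda}(x_n)<0$ for some $n$. Lemma 4.2 gives $\lambda\in J$ and $e\ne0$. Here $\pi_n(\lambda)>0$, so homogeneity and continuity yield $Z_\lambda(e)=0$. This case always occurs under (U), because $Q_{\bar\lambda}(x)\le(k_1-\bar\lambda)\|x\|^2$.

**Case 2.** (O) holds and $Q_{\bar\lambda}(x_n)\ge0$ for all $n$. Then $Q_\nu(x_n)\ge(\bar\lambda-\nu)\|x_n\|^2$. By Lemma 4.3(a), $x_n/\pi_n(k_1)$ is bounded. By Lemma 4.3(b) and (c), Lemma 4.2 applies on an interval $[\lambda_1,k_1]$ with $\lambda_1>k_0$.

Now $\pi_n(\lambda)$ alternates in sign. Hence $x_n/|\pi_n(\lambda)|$ tends to $e$ and to $-e$ along the two parities. It follows that $Z_\lambda(e)=Z_\lambda(-e)=0$. □

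**Lemma 4.5.** *Assume* (U) *or* (O). *For every polyhedral cone $K$, every $K$-orbit $\{x_n\}$, and every $a\in K^\circ$, the sequence $\langle a,y(x_n)\rangle$ is eventually zero or eventually negative.*

*Proof.* Put $L=K\cap(-K)$. We use induction on $\kappa(K)=\dim K-\dim L$. If $\kappa(K)=0$, then $K$ is a subspace and the sequence vanishes.

Call $e$ *two-sided* if $d(e)=\lambda e$ and $d(-e)=-\lambda e$ for some $\lambda$. By Lemma 2.1, a vector with $d(e)=\lambda e$ is two-sided exactly when
$$y(e)\in L\quad\text{and}\quad Me-y(e)\in K^\perp. \tag{4.5}$$
For such $e$, Lemma 2.1 gives, for all $x$ and all real $t$,
$$y(x+te)=y(x)+ty(e),\qquad d(x+te)=d(x)+t\lambda e.$$
It also gives $\langle y(x),Me\rangle=\langle y(x),y(e)\rangle=\langle Mx,y(e)\rangle$. Hence $\langle d(x),e\rangle=\lambda\langle x,e\rangle$.

Let $E$ be the span of all two-sided vectors. These identities show that $\{P_{E^\perp}x_n\}$ is a $K$-orbit and that $y(x_n)-y(P_{E^\perp}x_n)\in L$. Since $a\perp L$, we may assume that $x_n\in E^\perp$ for all $n$.

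There is nothing to prove if all $y(x_n)$ vanish. Otherwise, take $\lambda$ and $e$ from Lemma 4.4. As $0\ne e\in E^\perp$, the vector $e$ is not two-sided. Hence $\pi_n=\pi_n(\lambda)>0$. Put
$$\bar y=y(e),\qquad\bar v=Me-\bar y,\qquad K'=T_K(\bar y)\cap\bar v^\perp=(K\cap\bar v^\perp)+\mathbb R\bar y.$$
The cone $K'$ lies in $(\operatorname{span}K)\cap\bar v^\perp$ and contains the subspace $L+\mathbb R\bar y$. Since (4.5) fails, $\kappa(K')<\kappa(K)$.

Let $h_n=x_n-\pi_ne$, so that $h_n/\pi_n\to0$. By Lemma 2.2, for large $n$,
$$y(x_n)=\pi_n\bar y+P_{K'}(Mh_n). \tag{4.6}$$
Together with $d(e)=\lambda e$, this shows that a tail of $\{h_n\}$ is a $K'$-orbit.

If $\langle a,\bar y\rangle<0$, then (4.6) shows that $\langle a,y(x_n)\rangle$ is eventually negative. If $\langle a,\bar y\rangle=0$, then $a\in(K')^\circ$ and $\langle a,y(x_n)\rangle=\langle a,P_{K'}(Mh_n)\rangle$ for large $n$. The induction hypothesis completes the proof. □

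**Theorem 4.1.** *Assume $(S_1)$–$(S_3)$ and either* (U) *or* (O). *For every starting point of Algorithm 3.1, the face of $y_n$ is eventually constant.*

*Proof.* A constraint that is inactive at $x^*$ is eventually inactive at $y_n$. If constraint $i$ is active at $x^*$, then $a_i\in K^\circ$ for the cone $K$ of Remark 3.2. By (3.1), for large $n$,
$$\langle a_i,y_n\rangle-\ell_i=\langle a_i,y(x_n-x^*)\rangle.$$
Lemma 4.5 shows that this constraint is eventually always active or eventually always inactive. □

**Theorem 4.2.** *Let $\beta\in(0,2)$ and $\mu\in(0,1)$ satisfy neither* (U) *nor* (O), *and let $\tau>0$. There are data satisfying $(S_1)$–$(S_3)$ with $C=\mathbb R^3_+$, and a starting point, such that the support of $y_n$ in Algorithm 3.1 is $\{1,3\}$ for even $n$ and $\{1\}$ for odd $n$. If $\beta\ge1/(1-\mu)$, this happens for a nonempty open set of starting points.*

*Proof.* We first choose $k_a,k_b,k_c\in(1-\mu,1)$. Write
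$$s=\beta/k_a,\qquad \rho=sk_b-1,\qquad q_0=1-sk_a(1-k_a),$$
$$q_-=1-sk_c,\qquad q_+=1-sk_c(1-k_c).$$
We will arrange that $0<\rho<q_0$ and that one of the following holds:
$$\text{(i)}\quad\rho<q_-<q_+,\qquad\qquad\text{(ii)}\quad-\rho<q_-<0<q_+<\rho.$$

**Case 1.** $1-\mu<\beta<1/(1-\mu)$. Take $s$ slightly larger than $\max\{1,\beta\}$. Then $1/s$ and $k_a=\beta/s$ lie in $(1-\mu,1)$, and $q_0>0$. Choose $k_c\in(1-\mu,1/s)$, and then $k_b$ slightly larger than $1/s$. This gives $0<\rho<q_0$ and (i).

**Case 2.** $\beta\ge1/(1-\mu)$ and $\beta>2(1-\mu)/(1+\mu-\mu^2)$. Here $1-\mu>1/2$. The function $k\mapsto\beta(1/k+1-k)$ exceeds $2$ at $k=1-\mu$ and is less than $2$ at $k=1$. Choose $k_a$ where it equals $2$, so that $q_0=s-1$. Any $k_c\in(1-\mu,k_a)$ gives $-q_0<q_-<0<q_+<q_0$. Taking $k_b$ close to $1$ gives $0<\rho<q_0$ and (ii).

For small $\varepsilon>0$, let
$$M=\begin{pmatrix}k_a&0&0\\0&k_b&\varepsilon\\0&\varepsilon&k_c\end{pmatrix},\qquad\Theta=\frac{I-M}{\tau},\qquad x^*=(1,0,0),\qquad Y=(0,1,0)-\Theta x^*.$$
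Then $(S_1)$–$(S_3)$ hold, $x^*$ solves (1.1), and the cone of Remark 3.2 is $K=\mathbb R\times\{0\}\times\mathbb R_+$.

Consider Algorithm 3.1 for the feasible set $K$ and the operator $x\mapsto\Theta x$. Writing $Mx=(\xi_1,\xi_2,\varepsilon\xi_3)$, we have
$$y(x)=(\xi_1,0,\varepsilon\xi_3^+),\qquad d(x)=\big((1-k_a)\xi_1,\ \xi_2-\varepsilon^2\xi_3^+,\ \varepsilon(\xi_3-k_c\xi_3^+)\big).$$
With $\hat s=\beta\langle M^{-1}d,d\rangle/\|d\|^2$, one step reads
$$\begin{aligned}\xi_1'&=(1-\hat sk_a(1-k_a))\xi_1,\\ \xi_2'&=(1-\hat sk_b)\xi_2+\hat s\varepsilon^2\big((k_b+k_c)\xi_3^+-\xi_3\big),\\ \xi_3'&=(1-\hat sk_c)\xi_3+\hat s(k_c^2+\varepsilon^2)\xi_3^+-\hat s\xi_2.\end{aligned}$$

Put $t=\xi_3/\xi_2$ and $z=\xi_2/\xi_1$. On the region $\xi_1>0$, $t>0$, $\pm z>0$, the step induces a rational map $\Phi_\pm(t,z;\varepsilon)$, and $\hat s=s+O(z^2)$. Both maps extend smoothly to a neighborhood of $z=\varepsilon=0$ and preserve the line $z=0$. Moreover,
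$$\Phi_\pm(t,z;0)=\Big(\frac{s-q_\pm t}{\rho},\ -\frac{\rho}{q_0}z\Big)+O(z^2).$$
Under either (i) or (ii), the numbers
$$t_\pm=\frac{s(\rho-q_\mp)}{\rho^2-q_+q_-}$$
are positive, and $\Phi_\pm(t_\pm,0;0)=(t_\mp,0)$. The Jacobian of $\Phi_-\circ\Phi_+$ at $(t_+,0)$ has eigenvalue $q_+q_-/\rho^2$ along the line $z=0$. Its transverse eigenvalue is $\rho^2/q_0^2\in(0,1)$. The first eigenvalue exceeds $1$ under (i) and lies in $(-1,0)$ under (ii).

By the implicit function theorem, this fixed point persists on the line $z=0$ for small $\varepsilon>0$, with the same type. Under (ii), it attracts a whole neighborhood. Under (i), Lemma 2.3 supplies a stable curve transverse to $z=0$. In both cases, there are orbits that start with $z>0$ and stay close to the two-cycle. Along them, $\xi_1>0$, $t>0$, and $z$ alternates in sign. So the branches $\Phi_+$ and $\Phi_-$ are indeed used alternately, and $\xi_3$ alternates in sign.

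By Remark 3.1(c), the norms along such an orbit do not increase. Multiply the orbit by a small positive number and add $x^*$. By (3.1), the result is a sequence of Algorithm 3.1 on $\mathbb R^3_+$ with $y_n=(1+\xi_1,0,\varepsilon\xi_3^+)$. Its support alternates as claimed. □

**Remark 4.1.** (a) The interval (O) is nonempty exactly when $\mu\le(5-\sqrt{13})/6\approx0.232$. For the value $\mu=0.1$ used in [1], the face always settles precisely for
$$\beta\in(0,\,0.9]\cup[10/9,\ 180/109].$$
Of the four values tested there, $0.1$ and $0.5$ belong to this set, while $1.0$ and $1.9$ do not.

(b) The value $\beta=1$ is excluded for every $\mu$. This concerns the faces visited and does not contradict the speed observed in [1].

(c) The final face in Theorem 4.1 may be larger than the face of $x^*$.

## 5. FATHI'S EXAMPLE

Let $C=\mathbb R^m_+$ and $Y=-\mathbf 1$, and let $\Theta$ be Fathi's positive definite matrix
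$$\Theta_{ii}=4i-3,\qquad\Theta_{ij}=4\min\{i,j\}-2\quad(i\ne j).$$
For $m=5$, these are the data of [1, Example 5.2]. Put $p=(8^{m-1},\dots,8,1)$. The next lemma is a form of the phenomenon found in [5, 6]. We include a direct proof.

**Lemma 5.1.** *For each $S\subset\{1,\dots,m\}$, there is $t_S>0$ such that $\mathrm{LCP}(\Theta,Y+p/t_S)$ has a strictly complementary solution with support $S$.*

*Proof.* We construct $v$ with $v_i>0$ for $i\in S$ and $v_i<0$ otherwise. Set $|v_m|=1/2$ and, for $i=m,\dots,2$,
$$|v_{i-1}|=7p_i+v_i^--3v_i^+-4\sum_{j>i}v_j^+.$$
Since $4\sum_{j\ge i}p_j<7p_i$ and $8p_i=p_{i-1}$, induction gives $0<|v_i|<p_i$. The recursion says that consecutive entries of $\Theta v^++p-v^-$ are equal. Their common value $t_S$ is at least $p_1-|v_1|>0$. Thus $v^-=\Theta v^++p-t_S\mathbf 1$, and $v^+/t_S$ is the required solution. □

**Theorem 5.1.** *Let $\beta\in(0,2)$, $\mu\in(0,1)$, and $x_0,x_1\in\mathbb R^m$. Apply the scheme* (1.2)–(1.3) *to Fathi's problem with $T=I$, $\alpha_n=1/(n+1)$, $\gamma_n=1/(n+1)^2$, any admissible $\theta_n$, initial step size $\tau$, and $f\equiv-N\beta\tau p$. If $\tau$ is sufficiently small and $N$ is then sufficiently large, every subset of $\{1,\dots,m\}$ is the support of some $y_n$.*

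*Proof.* Fix $S$. Below, $c$ and $c'$ denote positive constants, which may change from line to line and are independent of $\tau$ and $N$. For small $\tau$, the step size stays constant and $z_n=w_n-s_nd_n$, where
$$\beta\le s_n\le\beta/(1-\tau\|\Theta\|)\le1+\beta/2.$$

Since $w_n-\tau Aw_n=y_n-\tau Ay_n+d_n$, the point $y_n$ solves $\mathrm{LCP}(\Theta,Y-d_n/\tau)$. Put $\bar d=-\tau p/t_S$. The solution of this problem depends continuously on the data vector. By Lemma 5.1, it therefore suffices to find $n$ with
$$\|d_n-\bar d\|\le c'\tau^{3/2}. \tag{5.1}$$

The map $G(w)=M(w-P_C(w-\tau Aw))$ is continuous and piecewise affine. Its Jacobians have the form $M-MPM$, so they are symmetric with spectrum in $[c\tau,1]$. We have $d_n=G(w_n)$. Also $\bar d=G(\bar w)$ for $\bar w=\bar y+M^{-1}\bar d$, where $\bar y$ is the solution from Lemma 5.1.

Put $h_n=w_n-\bar w$ and $\hat h_n=h_n-s_n(d_n-\bar d)$. Averaging the Jacobians over the segment from $\bar w$ to $w_n$ gives
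$$\|\hat h_n\|\le(1-c\tau)\|h_n\|,\qquad\|\hat h_n\|^2\le\|h_n\|^2-c\|d_n-\bar d\|^2. \tag{5.2}$$
By (1.3), $h_{n+1}=(1-\alpha_n)\hat h_n+e_n$, where
$$e_n=\big(\alpha_nNt_S\beta-(1-\alpha_n)s_n\big)\bar d-\alpha_n\bar w+(w_{n+1}-x_{n+1}).$$
For all $n$, we have $\|e_n\|\le c'N$. Hence $\|h_n\|\le c'N/\tau$.

Now consider the indices with $Nt_S\le n+1\le(1+\tau)Nt_S$. For large $N$, they satisfy $\|e_n\|\le c'\tau^2$. Their number grows linearly in $N$. The first inequality in (5.2) therefore gives $\|h_n\|\le c'\tau$ on the second half of this range, once $N$ is large. There the second inequality yields
$$c\|d_n-\bar d\|^2\le\|h_n\|^2-\|h_{n+1}\|^2+c'\tau^3.$$
Averaging over these indices proves (5.1). Since there are finitely many sets $S$, one choice of $\tau$ and $N$ serves for all of them. □

**Remark 5.1.** The viscosity term makes the scheme follow a parametric complementarity path, as a pivoting method does. The anchor is large and the step size is small. Thus Theorem 5.1 counts faces and is not a lower bound on running time in terms of the input size.

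## 6. CONCLUSION

For strictly convex quadratic programs over polyhedra and a constant step size with $\tau\|\Theta\|\le\mu<1$, we determined exactly when the basic projection and contraction method is guaranteed to settle on one face. The admissible relaxation parameters form the intervals (U) and (O), which lie on opposite sides of $\beta=1$. For all other parameters, the face can alternate forever in dimension three. We also showed that the inertial viscosity scheme of [1] can visit every face on Fathi's problem. The characterization does not cover inertial or viscosity terms, a nontrivial mapping $T$, or step sizes that change infinitely often.
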